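# Convergence of Fault/Noise-Injection-Based Online Learning for RBF Networks With Trained Centers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ho, Leung, and Sum proved that six fault/noise injection algorithms converge almost surely for radial basis function (RBF) networks with fixed centers. This paper lets the centers be trained. The objective is then nonconvex and the parameters can diverge. Nevertheless, node noise injection and node fault injection (dropout) converge with probability one, from every initial point, without weight decay, projection, or a boundedness assumption. The objective tends to one of finitely many values. For almost every target vector, the whole sequence of training outputs tends to one of finitely many vectors. The step sizes need only satisfy $\sum\mu_t=\infty$ and $\mu_t\log^2t\to0$. The same conclusions hold for node injection in logistic networks, and for all six RBF algorithms with arbitrarily small decay of the output weights. Without decay, the objectives of all six converge for a class of steps that includes $1/t$. Examples show that, with trained centers, the weights need not converge and the Robbins–Monro conditions alone do not suffice.**

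***Index Terms*—Convergence, dropout, fault tolerance, objective functions, RBF networks, unbounded iterates.**

## I. Introduction

Injecting faults or noise during training is a standard way to prepare a neural network for imperfect hardware. Ho, Leung, and Sum [1] analyzed six such algorithms for RBF networks:

- A) additive input noise;
- B) additive or multiplicative weight noise;
- C) multiplicative node noise;
- D) multiweight fault;
- E) multinode fault;
- F) multinode fault with weight decay.

They proved almost sure convergence under the Robbins–Monro conditions $\sum\mu_t=\infty$, $\sum\mu_t^2<\infty$. Their centers are fixed, so the model is linear. They left nonlinear networks open and noted that diverging weights had been observed.

Later convergence results keep some form of confinement. The theorems for multilayer perceptrons (MLPs) in [2], [3] use weight decay. Senen-Cerda and Sanders [4] project dropout onto a compact set. The detailed asymptotics in [5] concern linear models.

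General theory does not close this gap. Bertsekas and Tsitsiklis [6] allow unbounded iterates but need a globally Lipschitz gradient, which our objectives lack. Patel, Zhang, and Tian [7] need only local smoothness, but use an additional hypothesis to control the objective on diverging runs. For gradient flow, Kranz *et al.* [8] show that the loss tends to one of finitely many values even when the parameters diverge. They leave the extension to stochastic gradient descent open, because the Hessian is not controlled. Do, Jentzen, and Kuckuck [9] study the direction of diverging gradient trajectories. None of these results gives convergence of the outputs under the algorithms above.

This paper has three goals: 1) to prove convergence of the objective and outputs under node injection with no confinement, 2) to extend convergence to all six algorithms with trained centers, and 3) to identify which parts of the theorem in [1] cannot be retained.

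The key observation is that node injection penalizes the *output* of each node. For Gaussian nodes, this makes the curvature along the trajectory at most logarithmic in time, even when the weights diverge. Strict convexity in the node amplitudes then rules out oscillation. We also use two established ideas: exponential martingale estimates for slowly decreasing steps [10], and generic finiteness of critical points under linear perturbations [11].

Section II defines the algorithms, Section III proves convergence, Section IV gives the counterexamples, and Section V concludes.

## II. Fault/Noise-Injection-Based Learning

Let $\{(x_k,y_k)\}_{k=1}^N\subset\mathbb R^n\times\mathbb R$ be the data and $y=(y_1,\dots,y_N)$. The network is

$$f(x,\theta)=\sum_{i=1}^m w_i\phi(x,c_i),\qquad \phi(x,c)=\exp(-\|x-c\|^2/\sigma),$$

with $\theta=(w,c_1,\dots,c_m)$ and fixed $\sigma>0$. Any $c_i$ may be frozen, in which case it is omitted from $\theta$. We also consider the *logistic MLP*, where $\phi(x,c)=\psi(c\cdot\hat x)$, $\hat x=(x,1)$, and $\psi(z)=1/(1+e^{-z})$. The *node outputs* are

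$$u_{ik}=w_i\phi(x_k,c_i),\qquad u_i=(u_{ik})_{k\le N},\qquad u=(u_i)_{i\le m}.$$

From an arbitrary deterministic $\theta_1$, with deterministic steps $\mu_t>0$, the update is

$$\theta_{t+1}=\theta_t+\mu_tM_t.$$

At each step, an index $k$ is drawn uniformly. Independent noises $b_i\sim\mathcal N(0,S)$ or faults $\beta_i\sim\mathrm{Bernoulli}(p)$ are drawn afresh, where $S>0$ and $0<p<1$. With the corrupted output $\tilde f$ of Table I,

$$M=\begin{cases}(y_k-\tilde f)\nabla\tilde f-\lambda(w,0)&\text{for A, C, E, F},\\ (y_k-\tilde f)\nabla f(x_k,\theta)-\lambda(w,0)&\text{for B, D}.\end{cases}\tag{1}$$

Gradients are taken in $\theta$. Algorithm F is E with $\lambda>0$. If all centers are frozen and $\lambda=0$ in A–E, then (1) gives exactly the updates of [1]. We allow $\lambda\ge0$ in every algorithm. Decay never acts on the centers.

In B and D the perturbed weights enter only the error. Section IV considers using them in the center gradient as well.

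**TABLE I. Corrupted outputs, mean outputs, and regularizers**

| Algo. | $\tilde f$ | $F_k=\mathbb E[\tilde f\mid k]$ | $R$ |
|---|---|---|---|
| A | $f(x_k+b,\theta)$ | $\mathbb E_bf(x_k+b,\theta)$ | $\frac1N\sum_k\mathrm{Var}_bf(x_k+b,\theta)$ |
| B | $\sum_i(w_i+b_i)\phi(x_k,c_i)$ or $\sum_i(1+b_i)u_{ik}$ | $f(x_k,\theta)$ | $0$ |
| C | $\sum_i(1+b_i)u_{ik}$ | $f(x_k,\theta)$ | $\frac SN\sum_{i,k}u_{ik}^2$ |
| D | $\sum_i(1-\beta_i)u_{ik}$ | $(1-p)f(x_k,\theta)$ | $0$ |
| E, F | $\sum_i(1-\beta_i)u_{ik}$ | $(1-p)f(x_k,\theta)$ | $\frac{p(1-p)}N\sum_{i,k}u_{ik}^2$ |

Put $\gamma=1/2$, except that $\gamma=1/(2-2p)$ for D. The objective function is

$$L(\theta)=\frac1N\|y-F(\theta)\|^2+R(\theta)+\frac\lambda{2\gamma}\|w\|^2.$$

Taking expectations in (1) gives, with no small-noise approximation,

$$\mathbb E[M\mid\theta]=-\gamma\nabla L(\theta).\tag{2}$$

For A, C, E, and F this follows from the bias–variance decomposition of $\mathbb E(y_k-\tilde f)^2$. For B and D it follows by averaging the error. In particular, the factor $1+p$ in [1, Theorem 5] should read $1-p$.

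The map $F$ is linear in $w$, and the last two terms of $L$ are nonnegative quadratic forms in $w$. Hence

$$w\cdot\nabla_wL=2L-\tfrac2N\,y\cdot(y-F)\ge L-\|y\|^2/N.$$

Writing $M^w$ for the weight part of $M$, we obtain

$$\mathbb E[w\cdot M^w\mid\theta]\le\gamma(\|y\|^2/N-L).\tag{3}$$

Let $Z=1+\|b\|^2$, with $Z=1$ for faults. This variable has a finite exponential moment, and $\|M^w\|\le CZ(1+\|w\|)$. Throughout, $C$ denotes a constant independent of time, $\mathbb E_t$ is expectation given the history before step $t$, and $L_t=L(\theta_t)$.

## III. Main Results

We say that an algorithm *converges* if the following hold with probability one.

- **P1)** $L_t$ tends to an element of a finite set.
- **P2)** Every accumulation point of $\theta_t$ is a stationary point of $L$.
- **P3)** If $y\notin\mathcal Y$, then $F(\theta_t)$ tends to an element of a finite set.

Here $\mathcal Y\subset\mathbb R^N$ is the closed null set of Lemma 1. Neither $\mathcal Y$ nor the finite sets depend on $\theta_1$ or the steps. In the data model of [1], the targets contain independent Gaussian errors, so $y\notin\mathcal Y$ almost surely. For B–F, P3) says that $f(x_k,\theta_t)$ converges for every $k$.

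The lemmas below cover three settings:

- **S1)** RBF network, Algorithm C or E, $\lambda=0$. Put $\kappa_t=\log t$.
- **S2)** RBF network, any algorithm, $\lambda>0$. Put $\kappa_t=1$.
- **S3)** Logistic MLP, Algorithm C or E, $\lambda=0$. Put $\kappa_t=1$.

In these lemmas we assume

$$\sum_t\mu_t=\infty,\qquad \eta_t:=\mu_t\kappa_t\log t\to0.\tag{4}$$

In S1 and S3, $F$ is linear in $u$, and $L=\mathcal E(u)$ for a strictly convex quadratic $\mathcal E$. Also, $\|u\|^2\le CL$ in these two settings, while $\|w\|^2\le CL$ in S2.

*Lemma 1:* Let $\mathcal K$ be the set of finite limits $(\ell,z)$ of $(L(\theta^j),F(\theta^j))$ along sequences, bounded or not, with $\nabla L(\theta^j)\to0$. The set $\mathcal V$ of their first coordinates is finite. For $y$ outside a closed Lebesgue null set $\mathcal Y$, the set $\mathcal K$ is finite.

The proof is in the Appendix.

*Lemma 2:* There is a constant $C_0$ such that, almost surely, $\|w_t\|\le t^2$ and $Z_t\le C_0\log t$ for all large $t$, and $\liminf L_t<\infty$.

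*Proof:* All moments of $w_t$ and $L_t$ are finite at each $t$. In each setting, $\mathbb E_t\|M_t^w\|^2\le C(1+L_t)$. By (3) and $\mu_t\to0$, for large $t$,

$$\mathbb E\|w_{t+1}\|^2\le\mathbb E\|w_t\|^2+C\mu_t-\gamma\mu_t\mathbb EL_t.$$

Summation gives $\mathbb E\|w_t\|^2\le Ct$. Since $\sum\mu_t=\infty$, it also gives $\liminf\mathbb EL_t<\infty$, and Fatou's lemma yields the last claim. The first two claims follow from Markov's inequality, the exponential moment of $Z$, and the Borel–Cantelli lemma. Q.E.D.

*Lemma 3:* For each $K$ there is a constant $C$ with the following property. If $t\ge3$, $L(\theta)\le K$, and $\|w\|\le t^2$, then $\|M\|\le C\sqrt{\kappa_t}\,Z$ at $\theta$. Moreover, on the ball of radius $\kappa_t^{-1/2}$ about $\theta$, each $h\in\{L,F_k,u_{ik}\}$ satisfies

$$\|\nabla h\|\le C\sqrt{\kappa_t},\qquad\|\nabla^2h\|\le C\kappa_t.$$

*Proof:* In S2 the weights are bounded, and so are the derivatives of $\phi$, uniformly in $x$. In the other settings it suffices to show that $u$ is bounded on the ball and satisfies the derivative bounds. In S3 this follows from $|\psi'|,|\psi''|\le\psi$ and $\psi(z')\le e^{|z'-z|}\psi(z)$.

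In S1, let $\theta'$ lie in the ball. Put $d=\|x_k-c_i\|$ and $d'=\|x_k-c_i'\|$. Derivatives of $u_{ik}$ involving $w_i$ are bounded. Its derivatives of order $j=0,1,2$ in $c_i$ are bounded at $\theta'$ by

$$C|w_i'|(1+d')^je^{-d'^2/\sigma}.\tag{5}$$

If $d'^2\ge3\sigma\kappa_t$, then $|w_i'|\le2t^2\le2e^{2d'^2/(3\sigma)}$, so (5) is bounded. Otherwise,

$$|d^2-d'^2|\le\kappa_t^{-1/2}(2d'+\kappa_t^{-1/2})\le C.$$

Then $|w_i'|e^{-d'^2/\sigma}\le C|u_{ik}(\theta)|+1\le C$, and (5) is at most $C\kappa_t^{j/2}$. Q.E.D.

Call a Borel set $U$ *regular* if $L\le K$ and $\|\nabla L\|\ge\delta$ on $U$, for some $K$ and $\delta>0$. Call a coordinate $g$ of $\theta$ or of $u$ *controlled* on $U$ if $\|\nabla g\|\le C_1\|\nabla L\|$ there, for some $C_1>0$. Every coordinate of $\theta$ is controlled on a regular set. A *stay* in $U$ is an interval $[s,t]$ with $\theta_s,\dots,\theta_{t-1}\in U$.

*Lemma 4:* Let $g$ be controlled on a regular set $U$. Let $h=L+\alpha g$ with $|\alpha|\le1/(2C_1)$. Almost surely, for every $\varepsilon>0$, all stays in $U$ that start late enough satisfy

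$$h(\theta_t)-h(\theta_s)\le\varepsilon-\frac{\gamma\delta^2}4\sum_{j=s}^{t-1}\mu_j.\tag{6}$$

*Proof:* Fix $\varepsilon$. Let $\chi_j$ indicate the event $\{\theta_j\in U,\ \|w_j\|\le j^2\}$. Put $G_j=\|\nabla L(\theta_j)\|$ and $a_j=\gamma\chi_j\mu_jG_j^2$. When $\chi_j=1$,

$$\delta\le G_j\le C\sqrt{\kappa_j},\qquad\|\nabla h\|\le\tfrac32G_j,\qquad\nabla h\cdot\nabla L\ge\tfrac12G_j^2.$$

By Lemmas 2 and 3, every late step from $U$ has length at most $C\eta_j\kappa_j^{-1/2}\le\kappa_j^{-1/2}$. For such a step, Taylor's formula gives

$$h(\theta_{j+1})-h(\theta_j)\le-a_j/2+W_j,$$

where

$$W_j=\chi_j\mu_j\nabla h(\theta_j)\cdot\big(M_j+\gamma\nabla L(\theta_j)\big)+C\chi_j\mu_j^2\kappa_j^2Z_j^2\mathbf 1\{Z_j\le C_0\log j\}.$$

The first term has conditional mean zero by (2). Put $\Lambda=(2/\varepsilon)\log s$. For large $s$ and all $j\ge s$, using $\kappa_j\le\log j$,

$$|\Lambda W_j|\le C\eta_jZ_j,\qquad |W_j|\le C\chi_j\mu_jG_j\sqrt{\kappa_j}\,Z_j^2,\qquad \mathbb E_jW_j\le C\eta_ja_j.$$

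The first two bounds and the exponential moment of $Z$ give

$$\mathbb E_j\big[(\Lambda W_j)^2e^{|\Lambda W_j|}\big]\le C\chi_j\Lambda^2\mu_j^2\kappa_jG_j^2\le C\eta_j\Lambda a_j.$$

Since $e^x\le1+x+x^2e^{|x|}$ and $\eta_j\to0$, we get $\mathbb E_je^{\Lambda W_j}\le e^{\Lambda a_j/4}$ once $s$ is large. The maximal inequality for nonnegative supermartingales yields

$$\mathbb P\Big(\sup_{t>s}\sum_{j=s}^{t-1}(W_j-a_j/4)\ge\varepsilon\Big)\le e^{-\Lambda\varepsilon}=s^{-2}.$$

The Borel–Cantelli lemma, applied for each rational $\varepsilon$, proves (6). Q.E.D.

We use Lemma 4 only for sets with rational parameters, so one event of probability one serves for all applications.

*Lemma 5:* P1) and P2) hold. Further, for each regular set $U$, almost surely:

1. $\theta_t\notin U$ for infinitely many $t$;
2. for each controlled $g$, $|g(\theta_t)-g(\theta_s)|\to0$ as $s\to\infty$, uniformly over stays $[s,t]$ in $U$.

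The one-step increments of $F(\theta_t)$ and $u(\theta_t)$ tend to zero almost surely.

*Proof:* By Lemmas 2 and 3, a late step from a fixed sublevel set of $L$ changes $L$, $F$, and $u$ by $O(\eta_t)$.

Suppose $\liminf L_t<\limsup L_t$. Choose rationals $\ell_1<\ell_2$ strictly between these values with $[\ell_1,\ell_2]\cap\mathcal V=\emptyset$. The set $\{\ell_1\le L\le\ell_2\}$ is regular, by the definition of $\mathcal V$ and the boundedness of $F$ on it. There are arbitrarily late stays in this set with $L_s\le\ell_1+o(1)$ and $L_t>\ell_2$. This contradicts (6) with $\alpha=0$. Thus $L_t$ converges, and its limit is finite by Lemma 2. The claim on increments follows.

Statement 1 follows from (6) with $\alpha=0$, since $L\ge0$ and $\sum\mu_t=\infty$. It forces $\lim L_t\in\mathcal V$, which is P1). Statement 2 follows from (6) with $\alpha=\pm1/(2C_1)$ and the convergence of $L_t$.

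Finally, a nonstationary accumulation point lies in the interior of a regular ball. By statement 1, there are late stays that begin near this point and end outside the ball. This contradicts statement 2 for the coordinates of $\theta$, so P2) holds. Q.E.D.

### A. Multiplicative Node Noise and Multinode Fault Injection

*Theorem 1 (Main theorem):* Train an RBF network by Algorithm C or E without weight decay. If

$$\sum_t\mu_t=\infty,\qquad\mu_t\log^2t\to0,$$

then P1)–P3) hold with probability one. The initial point, inputs, number of nodes, and noise level are arbitrary.

*Proof:* Only P3) remains. Define

$$r_{ik}(u)=u_{ik}\frac{\partial\mathcal E}{\partial u_{ik}},\qquad r_i=\sum_kr_{ik},\qquad q_i=\sum_kr_{ik}x_k.$$

The chain rule gives

$$w_i\,\partial_{w_i}L=r_i,\qquad\nabla_{c_i}L=\frac2\sigma(q_i-r_ic_i).\tag{7}$$

Let $\mathcal C$ be the closed set of limits of $u(\theta^j)$ along sequences with $\nabla L(\theta^j)\to0$. Let $\Omega$ be the set of accumulation points of the bounded sequence $u(\theta_t)$. We claim that

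$$\Omega\subset\mathcal C.\tag{8}$$

Suppose not. Choose $u^\circ\in\Omega\setminus\mathcal C$ for which $J=\{i:r_i(u^\circ)\ne0\}$ has the largest cardinality. Take a closed rational ball $T$ containing $u^\circ$ in its interior, disjoint from $\mathcal C$, on which $r_i\neq0$ for $i\in J$. Maximality of $J$ gives

$$r_i=0\quad\text{on }\Omega\cap T\text{ for every }i\notin J.\tag{9}$$

The set $U=\{\theta:u(\theta)\in T\}$ is regular, because $T$ is compact and disjoint from $\mathcal C$. By Lemma 5, there are stays $[s_j,t_j]$ in $U$ with $s_j\to\infty$, $u(\theta_{s_j})\to u^\circ$, and $u(\theta_{t_j})\notin T$.

*Nodes in $J$.* If $c_i$ is trained, (7) gives $\|c_i\|\le C(1+\|\nabla L\|)$ on $U$. Therefore

$$\|\nabla u_{ik}\|\le C(1+\|c_i\|)\le C\|\nabla L\|.$$

If $c_i$ is frozen, then $\|\nabla u_{ik}\|\le1$. In both cases $u_{ik}$ is controlled, so $u_i\to u_i^\circ$ uniformly on these stays.

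*Nodes outside $J$.* Write $u_i=\rho_i\nu(c_i)$, where $\nu(c)$ is the unit vector in the direction of $(\phi(x_k,c))_k$. It is also the normalization of

$$\big(\exp((2c\cdot x_k-\|x_k\|^2)/\sigma)\big)_k.$$

The exponents are affine in $c$, so $\nu$ is globally Lipschitz. The oscillation of $c_i$ on the stays tends to zero by Lemma 5. After passing to a subsequence, $\nu(c_i)$ thus converges uniformly on the stays to a unit vector $\nu_i$.

Let $\Omega'$ be the set of all subsequential limits of $u(\theta_{\tau_j})$ with $\tau_j\in[s_j,t_j]$. The increments of $u$ vanish, so $\Omega'\subset\Omega\cap T$. By the last two paragraphs and (9), every point of $\Omega'$ satisfies

$$u_i=u_i^\circ\quad(i\in J),\qquad u_i=\rho_i\nu_i,\quad\rho_i\frac{\partial\mathcal E}{\partial\rho_i}=0\quad(i\notin J).$$

Once we specify which $\rho_i$ vanish, strict convexity of $\mathcal E$ leaves at most one solution. Hence $\Omega'$ is finite.

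On the other hand, the stays travel from near $u^\circ$ to the outside of $T$ with vanishing increments. So $\Omega'$ contains a point at every sufficiently small distance from $u^\circ$. This contradiction proves (8).

By (8), every accumulation point of $(L_t,F(\theta_t))$ lies in $\mathcal K$, which is finite for $y\notin\mathcal Y$. A bounded sequence with vanishing increments and finitely many accumulation points converges. Q.E.D.

The step condition covers every nonincreasing Robbins–Monro sequence, since such a sequence has $t\mu_t^2\to0$. It also covers $t^{-a}$ for all $0<a\le1$, and $(\log(t+1))^{-a}$ for all $a>2$. If all centers are frozen, $L$ is a strictly convex quadratic, and P1)–P2) recover the convergence of $w_t$ proved in [1] for Algorithms C and E.

### B. Weight Decay-Based Injection and Logistic MLPs

*Theorem 2:* Suppose $\sum\mu_t=\infty$ and $\mu_t\log t\to0$. Then P1)–P3) hold and $\nabla L(\theta_t)\to0$, with probability one, in both of the following cases:

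1. an RBF network trained by any of the six algorithms with $\lambda>0$, in particular by Algorithm F;
2. a logistic MLP trained by Algorithm C or E without weight decay.

*Proof:* These are settings S2 and S3, so Lemma 5 gives P1) and P2). Suppose $\|\nabla L(\theta_s)\|\ge2\delta$ for infinitely many $s$, with $\delta>0$ rational. Take an integer $K>\sup_tL_t$ and put $U=\{L\le K,\ \|\nabla L\|\ge\delta\}$.

For each such $s$, let $t$ be the next exit time from $U$. By Lemma 5, $t$ is finite and $\|\theta_t-\theta_s\|\to0$. Lemma 3 with $\kappa_s=1$ then gives $\|\nabla L(\theta_t)\|\ge2\delta-o(1)$, contradicting the exit. Hence $\nabla L(\theta_t)\to0$. Every accumulation point of $(L_t,F(\theta_t))$ therefore lies in $\mathcal K$, and P3) follows as in Theorem 1. Q.E.D.

The order $1/\log t$ cannot be admitted here, for a classical reason. Take $N=m=1$, additive weight noise, and $\mu_t=a/\log(t+1)$. Start the center at $x_1$, where it remains. Then

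$$w_{t+1}=w_t+\mu_t(y_1-(1+\lambda)w_t-b_t),$$

and $w_t\to y_1/(1+\lambda)$ in mean square. Split time into consecutive blocks, the block starting at $t$ having length $\lceil\log t\rceil$. Pathwise convergence would force the block sums of $\mu_jb_j$ to vanish. These sums are independent Gaussians with variance asymptotic to $Sa^2/\log t$. For a small fixed $\varepsilon$, each late one exceeds $\varepsilon$ with probability at least $t^{-1/2}$. Infinitely many do so almost surely, and P3) fails.

### C. Input Noise, Weight Noise, and Multiweight Fault Without Decay

With $\lambda=0$, the objectives of A, B, and D do not bound the node outputs. We can still prove P1) under a stronger step condition. Put $\Gamma_t=1+\sum_{s<t}\mu_s$.

*Theorem 3:* Suppose $\sum\mu_t=\infty$ and $\sum\mu_t^2\Gamma_t^3<\infty$, as holds for $\mu_t\propto t^{-a}$ with $4/5<a\le1$. For an RBF network trained by any of the six algorithms with any $\lambda\ge0$, almost surely P1) holds and $\sum\mu_t\|\nabla L(\theta_t)\|^2<\infty$.

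*Proof:* Put $X=1+\|w\|^2$. The derivatives of $\phi$ are bounded, so $\|M\|\le CZX$ and $\|\nabla^2L\|\le CX$. The bound on $M^w$ and (3) give

$$|X_{t+1}-X_t|\le C\mu_tZ_t^2X_t,\qquad\mathbb E_t[X_{t+1}-X_t]\le C\mu_t+C\mu_t^2X_t.$$

By the binomial formula, for $j=1,2,3$,

$$\mathbb EX_{t+1}^j\le(1+C\mu_t^2)\mathbb EX_t^j+C\mu_t\mathbb EX_t^{j-1}.$$

Induction on $j$ gives $\mathbb EX_t^j\le C\Gamma_t^j$. Hence $\sum\mu_t^2X_t^3<\infty$ almost surely.

On the segment from $\theta_t$ to $\theta_{t+1}$ we have $X\le CZ_t^2X_t$. Taylor's formula therefore gives

$$\mathbb E_tL_{t+1}\le L_t-\gamma\mu_t\|\nabla L(\theta_t)\|^2+C\mu_t^2X_t^3.$$

The Robbins–Siegmund theorem [12] states that a nonnegative sequence satisfying such an inequality, with almost surely summable last term, converges and has summable subtracted terms. This proves everything except finiteness of the set of limits.

The martingale $\sum\mu_t(M_t+\gamma\nabla L(\theta_t))$ converges because $\sum\mu_t^2\mathbb EX_t^2<\infty$. The Cauchy–Schwarz inequality then gives $\|\theta_t\|^2=O(\Gamma_t)$ almost surely. Thus

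$$\sum_t\frac{\mu_t}{\Gamma_t}(1+\|\theta_t\|)^2\|\nabla L(\theta_t)\|^2<\infty.$$

Since $\sum\mu_t/\Gamma_t\ge\sum\log(\Gamma_{t+1}/\Gamma_t)=\infty$, the product $(1+\|\theta_t\|)\|\nabla L(\theta_t)\|$ vanishes along a subsequence. By D'Acunto's theorem [13], a $C^1$ function definable in an o-minimal structure has only finitely many finite limits along sequences with this property. The Appendix shows that $L$ is definable. Q.E.D.

The last step follows the use of [13] for gradient flow in [8].

## IV. Fixed Centers Versus Trained Centers

Theorem 1 concerns outputs rather than weights, and it excludes some nonmonotone Robbins–Monro sequences. Both differences from [1] are unavoidable. In this section all centers are trained and $\lambda=0$. We use the fact that a martingale converges almost surely on the event that its conditional variances are summable.

*Theorem 4:* Apply Algorithm C with $m=n=\sigma=1$ to the data $(0,1)$ and $(1,0)$, from any initial point. Put $u^*=1/(1+S)$.

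1. If $\mu_t=1/t$ for all large $t$, then almost surely the two outputs tend to $(u^*,0)$, while $w_t\to+\infty$ and $c_t\to-\infty$.
2. There are Robbins–Monro steps for which $\limsup L_t=\infty$ almost surely.

*Proof:* Drop the node index, so that $u_k=w\phi_k$ with $\phi_k=\phi(x_k,c)$. Here

$$q=(1+S)u_2^2,\qquad r=u_1((1+S)u_1-1)+q.$$

The Appendix shows that $r=q=0$ on $\mathcal C$. By (8) and the vanishing increments, $u$ converges to $(0,0)$ or $(u^*,0)$.

There is no stationary point, since $u_2=0$ forces $w=0$, where $\partial_wL=-\phi_1\ne0$. By P2), $\|\theta_t\|\to\infty$. As $u$ is bounded, $|c_t|\to\infty$.

Put $\xi=1+b$ and $a_t=\mu_t\xi(y_k-\xi u_k)$. Then $\sum a_t^2<\infty$ almost surely, and the increments are $\Delta w=a_t\phi_k$ and $\Delta c=2a_tu_k(x_k-c)$. So $c_t$ eventually has constant sign, and

$$\Delta\log|c|=2a_tu_k(x_k/c-1)+O(a_t^2),\tag{10}$$

$$\Delta(w^2+\log|c|)=2a_tu_kx_k/c+O(a_t^2).$$

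For both samples, $a_tu_kx_k\le0$. If $c_t\to+\infty$, then $w^2+\log|c|$ would be bounded above, which is impossible. Hence $c_t\to-\infty$ and $\phi_2/\phi_1\to0$.

Suppose $u\to0$. The conditional mean of $\Delta w$ is then $\mu_t\phi_1(1/2+o(1))$. That of the leading term in (10) is $-\mu_tu_1(1+o(1))$. Both martingale parts converge. There are two cases.

- If $\sum\mu_t\phi_1<\infty$, then $w$ is bounded and $\sum\mu_t|u_1|<\infty$. So $\log|c|$ converges.
- Otherwise $w\to+\infty$ and eventually $u_1>0$. So $\log|c|$ is bounded above.

Both contradict $|c_t|\to\infty$. Therefore $u_1\to u^*$ and $w=u_1e^{c^2}\to\infty$. This proves statement 1.

For statement 2, use $\mu_t=1/t$, except that $\mu_{\tau_j}=1/j$ at times $\tau_1<\tau_2<\cdots$. Every such schedule is Robbins–Monro. Given the first $j-1$ exceptional times, apply statement 1 to the schedule with only those exceptions. It lets us choose a deterministic $\tau_j>\tau_{j-1}$ at which

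$$u^*/2\le u_1\le1,\qquad c^2\ge j^2$$

with probability at least $1-2^{-j}$. Later choices do not affect this event. Almost surely, these inequalities hold for all large $j$.

Almost surely, also, $k=1$ and $\xi\in[1/4,1/2]$ at infinitely many $\tau_j$. At every late time of this kind, $1/(8j)\le a_{\tau_j}\le1/(2j)$. The weight increases, and $c$ is multiplied by $1-z$, where $z=2a_{\tau_j}u_1\in[u^*/(8j),1]$. Thus $c^2$ drops by at least $ju^*/8$. The next value of $u_1$ is at least $(u^*/2)e^{ju^*/8}$, so $L_t$ is unbounded. Q.E.D.

Multiplicative weight noise has a second natural extension to trained centers, in which the noisy weights are also backpropagated. With $e=y_k-\sum_l(1+b_l)u_{lk}$, it reads

$$\Delta w_i=\mu_te\,\phi(x_k,c_i),\qquad\Delta c_i=\frac2\sigma\mu_te\,(1+b_i)u_{ik}(x_k-c_i).\tag{11}$$

For this version we can prove divergence of the kind mentioned in the conclusion of [1]. The noise breaks a balance law between layers, similar in spirit to those of [14].

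*Theorem 5:* Suppose the inputs lie in an affine hyperplane that contains no initial center. Suppose the targets are nonnegative and not all zero. For every $S>0$ and all Robbins–Monro steps, the iterates of (11) are unbounded almost surely.

*Proof:* The signed distance $d_i$ of $c_i$ from the hyperplane is multiplied at each step by $1-z_i$, where $z_i=(2/\sigma)\mu_te(1+b_i)u_{ik}$. This factor is a nonzero polynomial in $b$, so almost surely it never vanishes.

Work on the event that $\theta_t$ is bounded. There $\sum_tz_i^2<\infty$, and

$$\Delta\big(w_i^2/\sigma+\log|d_i|\big)=-\frac2\sigma\mu_te\,b_iu_{ik}+\text{a summable term}.$$

The leading term has conditional mean $2S\mu_t\|u_i\|^2/(\sigma N)$, and its martingale part converges. Since $w_i^2/\sigma+\log|d_i|$ is bounded above, we get $\sum\mu_t\|u(\theta_t)\|^2<\infty$.

On the same event, $\frac1N\sum_ky_k\phi(x_k,c_1)\ge\delta$ for some random $\delta>0$. The conditional mean increment of the first weight is thus at least

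$$\mu_t(\delta-C\|u\|)\ge\mu_t\big(\delta/2-C^2\|u\|^2/(2\delta)\big).$$

Its martingale part converges, so this weight tends to infinity. The event therefore has probability zero. Q.E.D.

The inputs always lie in a hyperplane when $N\le n$.

## V. Conclusion

Node noise and node fault injection converge with probability one when the centers of an RBF network are trained, with no device to keep the parameters bounded. The objective converges for every target vector, and the training outputs converge for almost every one, although the weights may diverge. The same holds for node injection in logistic MLPs, and for all six RBF algorithms with any positive output weight decay.

For A, B, and D without decay, we have proved convergence of the objective but not of the outputs. We do not claim that the limits are global minima, or that the exponent 2 in Theorem 1 is optimal. Trained widths are not covered.

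## Appendix

Here *definable* means definable in the real field with the exponential function, which is o-minimal [15]. We use the following facts [16].

- A definable set is a finite union of connected $C^1$ cells.
- A definable family of nonempty sets has a definable selection.
- A definable map on a nonempty open set is $C^1$ on some open ball.
- A definable set with empty interior has a closure of measure zero.

The functions $F$ and $R$ in Theorems 1–3 are definable. For Algorithm A, this holds because Gaussian averages of $\phi(x_k+b,c_i)$ and of its pairwise products are constant multiples of exponentials of quadratics in the centers.

*Lemma 6:* Let $\hat F$ and $\hat R$ be definable $C^1$ maps that do not depend on $y$, and put $\hat L_y=\|y-\hat F\|^2/N+\hat R$. Every $\hat L_y$ has finitely many critical values. For $y$ outside a closed null set, $\hat F$ takes finitely many values on the stationary points of $\hat L_y$.

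*Proof:* The function $\hat L_y$ is constant on each connected $C^1$ cell of its stationary set. This proves the first claim.

Let $Y$ be the definable set of those $y$ for which two stationary points have equal $\hat L_y$ but different $\hat F$. If $Y$ had interior, we could select such points $\theta(y),\theta'(y)$ as $C^1$ functions on a ball. Differentiating $\hat L_y(\theta(y))=\hat L_y(\theta'(y))$ and using stationarity gives

$$y-\hat F(\theta(y))=y-\hat F(\theta'(y)),$$

a contradiction. So $Y$ has null closure. Outside $Y$, each critical value determines $\hat F$. Q.E.D.

*Proof of Lemma 1:* We show that each element of $\mathcal K$ is attained at a stationary point of one of finitely many definable *reduced networks*, whose list does not depend on $y$. Lemma 6 then completes the proof. The construction resembles the completion of an exponential family by its faces [17].

Take a sequence defining an element of $\mathcal K$, and pass to subsequences freely. A node with frozen $c_i$ has a bounded, hence subsequentially convergent, weight and is kept as it is.

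*Setting S2.* We may assume that $w$ converges and that each center converges or tends to infinity. In the latter case, $\phi(x,c_i)$ and its gradient tend to zero pointwise and boundedly. Then $\partial_{w_i}L\to(\lambda/\gamma)\lim w_i$, by dominated convergence in the case of Algorithm A. So $w_i\to0$. Deleting these nodes leaves a stationary point of a smaller network with the same $(\ell,z)$.

In the other two settings we may assume $u\to\bar u$. Delete the nodes with $\bar u_i=0$. For each remaining node, let $I_i=\{k:\bar u_{ik}\ne0\}$.

*Setting S1.* We first show that $r_i(\bar u)=0$ and $q_i(\bar u)=0$. This is trivial for deleted nodes. If $c_i$ converges, then so does $w_i$, and the claim follows from (7).

Otherwise, assume $\|c_i\|\to\infty$ and $c_i/\|c_i\|\to v$. By (7), $r_ic_i\to q_i(\bar u)$. Hence $r_i(\bar u)=0$, and $q_i(\bar u)$ is a multiple of $v$. For $k,l\in I_i$, the quantity

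$$\sigma\log(u_{ik}/u_{il})=2c_i\cdot(x_k-x_l)-\|x_k\|^2+\|x_l\|^2$$

is bounded. So $v\cdot x_k$ has a common value $\zeta$ on $I_i$. Then $v\cdot q_i(\bar u)=\zeta r_i(\bar u)=0$, which gives $q_i(\bar u)=0$.

On $I_i$, the vector $(\log|\bar u_{ik}|+\|x_k\|^2/\sigma)_k$ is a limit of restrictions of affine functions of $x_k$. These restrictions form a closed linear space. Therefore

$$\bar u_{ik}=\pm\mathbf 1\{k\in I_i\}\exp(\alpha_i+\omega_i\cdot x_k-\|x_k\|^2/\sigma)$$

for some $\alpha_i,\omega_i$, with one sign per node. Use this formula as the reduced node. The derivatives of $\mathcal E$ in $\alpha_i$ and $\omega_i$ are $r_i$ and $q_i$, which vanish.

*Setting S3.* Put $z_k=c_i\cdot\hat x_k$, and assume each $z_k$ converges in $[-\infty,\infty]$. With $r_{ik}$ defined as before,

$$\partial_{w_i}L=\sum_k\psi(z_k)\frac{\partial\mathcal E}{\partial u_{ik}},\qquad\nabla_{c_i}L=\sum_kr_{ik}(1-\psi(z_k))\hat x_k.\tag{12}$$

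Suppose some $z_k$ does not tend to $-\infty$. Then $w_i$ converges. Let the reduced node have output $0$, $w_i\psi(\omega_i\cdot\hat x_k)$, or $w_i$, according as $\lim z_k$ is $-\infty$, finite, or $+\infty$. Some $\omega_i$ realizes the finite limits, again because a linear space is closed. The derivatives in $w_i$ and $\omega_i$ are the limits of (12), so they vanish.

Suppose instead that every $z_k\to-\infty$. Then $u_{ik}=w_ie^{z_k}(1+o(1))$. As in S1, and because $\hat x_k$ has a constant coordinate,

$$\bar u_{ik}=\pm\mathbf 1\{k\in I_i\}\exp(\omega_i\cdot\hat x_k)$$

for some $\omega_i$. For this reduced node, the derivative in $\omega_i$ is $\sum_kr_{ik}(\bar u)\hat x_k$, which vanishes by (12).

In each setting there are only finitely many choices of deleted nodes, signs, and index sets. Q.E.D.
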